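\documentclass[a4paper,12pt,leqno]{article}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\EE}{\mathbb E}
\newcommand{\one}{{\bf 1}}
\newcommand{\ve}{\varepsilon}
\newcommand{\cL}{{\cal L}}
\newcommand{\cJ}{{\cal J}}
\newcommand{\cD}{{\cal D}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\adj}{\operatorname{adj}}
\newcommand{\pf}{\noindent{\bf Proof.} }
\newcommand{\fin}{$\diamondsuit$\medskip}

\begin{document}

\title{Rate of Convergence in Vector Autoregression with Unrestricted Roots}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the best uniform rate of estimation, measured on the scale of the conditional Fisher information $I_n$, in a $d$-dimensional Gaussian autoregression whose matrix $A$ is bounded but may be explosive. Let $d\ge2$ and let $q$ be the largest integer not exceeding $d$ with $q\equiv2\pmod 4$. An estimator with $(\hat A_n-A)I_n^\delta\to0$, uniformly in $A$ and the initial value, exists if and only if $\delta<q/(4q-2)$. The minimax error of the fitted one-step predictions is $n^{-1/q}$ up to a logarithmic factor. Thus this parametric model has a curse of dimensionality.
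\end{abstract}

\section{Introduction}

Let $X_0,X_1,\dots,X_n$ be observations from the autoregression
\begin{equation}\label{model}
X_t=AX_{t-1}+\ve_t,\qquad X_0=x\in\R^d,
\end{equation}
where the $\ve_t$ are independent standard normal vectors and the real matrix $A$ is unknown. The conditional Fisher information about each row of $A$ is
$$
I_n=\sum_{t=1}^nX_{t-1}X_{t-1}^T .
$$
The maximum likelihood estimator is the least squares estimator, which can be computed recursively with gain $I_n^{-1}$.

Sharia (2007) measures the rate of a recursive procedure against an increasing predictable process, typically the information. It is shown there that, under suitable conditions, the error multiplied by the $\delta$-th power of this process tends to zero for every $\delta<1/2$. One condition is that the relative increments of the process vanish. The last example of that paper is \eqref{model} with $d=1$. The rate is obtained for $|A|<1$, and it is noted that the condition cannot be expected for $|A|>1$.

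This leaves the question of which rate is possible when the position of the roots is unknown. We ask for which $\delta\in[0,1/2]$ some estimator, recursive or not, satisfies
\begin{equation}\label{goal}
\|(\hat A_n-A)I_n^{\delta}\|\to0\quad\mbox{in probability, uniformly in $\|A\|\le\rho$ and $x\in\R^d$,}
\end{equation}
where $\rho>1$ is fixed. The endpoint $\delta=1/2$ corresponds to the loss
\begin{equation}\label{loss}
\cL_n=\frac1n\sum_{t=1}^n|(\hat A_n-A)X_{t-1}|^2=\frac1n\tr\,(\hat A_n-A)I_n(\hat A_n-A)^T .
\end{equation}
This is the mean square error of the fitted one-step predictions, and also of the residuals as estimates of the innovations. Moreover $n\cL_n$ is Wald's quadratic form. In a regular parametric problem $\cL_n$ is of order $1/n$.

Earlier work concerns mainly least squares. Its asymptotic theory for explosive models goes back to White (1958) and Anderson (1959); see also Lai and Wei (1983). Finite sample bounds were obtained by Simchowitz et al.\ (2018) for non-explosive matrices, and have been sharpened in the stable case by Zhou and Tu (2026). Faradonbeh, Tewari and Michailidis (2018) and Sarkar and Rakhlin (2019) allow explosive roots of geometric multiplicity one, with constants depending on the Jordan form of $A$. Without that restriction least squares is inconsistent (Duflo, Senoussi and Touati (1991), Nielsen (2008), Phillips and Magdalinos (2013)). Phillips and Magdalinos give an instrumental variable estimator for systems with a common explosive root. Uniformity in the initial value is studied for scalar models by Andrews, Li and Zheng (2026). These results do not determine the best rate in \eqref{goal} or \eqref{loss}.

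In the present paper we find both rates in every dimension.
\begin{center}
\begin{tabular}{l|ccccc}
dimension $d$ & $1$ & $2$--$5$ & $6$--$9$ & $10$--$13$ & $q$ to $q+3$\\ \hline
\eqref{goal} is possible iff $\delta<$ & $1/2$ & $1/3$ & $3/11$ & $5/19$ & $q/(4q-2)$\\
minimax $\cL_n$, up to logarithms & $n^{-1}$ & $n^{-1/2}$ & $n^{-1/6}$ & $n^{-1/10}$ & $n^{-1/q}$
\end{tabular}
\end{center}
Here $q\equiv2\pmod4$. The exponents are the same for every $\rho>1$. So the number of observations needed to make $\cL_n\le\epsilon$ is at least of order $\epsilon^{-(d-3)}$, although there are only $d^2$ parameters and the law of the noise is known. If the initial value is zero, the exponent of $\cL_n$ is unchanged for $d\le5$ and is still of order $1/d$ for large $d$.

Two known facts lie behind the lower bounds. First, reflecting roots in the unit circle, with a suitable change of noise covariance, preserves a spectral density (see Hannan (1970)). Second, when an explosive root is repeated, a random linear combination of the coordinates is a stationary process driven by future innovations (Nielsen (2008), Phillips and Magdalinos (2013)). We show that, for odd $j$, one can reflect $j$ roots at distance of order $g$ from the circle while changing the noise covariance by only $O(g^j)$. Another $j$ dimensions suffice to hide the reflection. The main work is to show that no other configuration does better.

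Section 2 defines the estimator and Section 3 contains the main results. Section 4 treats the scalar model and the zero initial value. Standard facts are collected in Appendix A, and the central lemma is proved in Appendix B.

\section{Notation and preliminaries}

We write $\PP_{A,x}$ and $\EE_{A,x}$ for probability and expectation in \eqref{model}. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$. The identity matrix is $\one$, and $z-A$ means $z\one-A$. The symbols $T$ and $*$ denote the transpose and the conjugate transpose.

Fix $d\ge2$ and $\rho>1$. Let $j$ be the odd integer for which
\begin{equation}\label{j}
2j\le d\le2j+3,
\end{equation}
and put
$$
q=2j,\qquad a_n(\delta)=n^{\delta(2-1/q)-1/2},\qquad \ell=\log^2n,\qquad b=X_n-X_0 .
$$
Let $\mathbb G$ be the set of $n$-th roots of unity. For a real $d\times d$ matrix $B$ define the Fourier transform of the residuals and the Krylov matrix by
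$$
e_B(z)=n^{-1/2}\sum_{t=1}^n(X_t-BX_{t-1})z^{1-t},\qquad K_B(v)=[v,Bv,\dots,B^{d-1}v].
$$
We identify a polynomial $m$ of degree less than $d$ with its vector of coefficients, so that $K_B(v)m=m(B)v$. Let ${\cal M}_l(K)$ be the sum of squares of the $l\times l$ minors of $K$. It is orthogonally invariant, and is comparable to the squared product of the $l$ largest singular values.

We say that $B$ is {\it accepted} if $\|B\|\le\rho$ and the following conditions hold.
\begin{description}
\item[(C1)] For every set $\cJ$ of consecutive points of $\mathbb G$,
$$
\Big|\sum_{z\in\cJ}e_B(z)\Big|+\Big\|\sum_{z\in\cJ}\big(e_B(z)e_B(z)^*-\one\big)\Big\|\le\ell\sqrt{\#\cJ}.
$$
\item[(C2)] For $l=1,\dots,d$ and every $w\in\R^d$ with $|w|\le1$,
$$
{\cal M}_l\big(K_B(b+B^{n-1}w)\big)\le n^{7d}{\cal M}_l\big(K_B(b)\big).
$$
\end{description}
Condition (C1) is a multiscale form of the cumulative periodogram test of Bartlett (1955). Condition (C2) rejects $B$ if the path has exploded in fewer directions than $B$ predicts.

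The accepted set is compact and has a closed graph as a function of the data. Let $\hat A_n$ be its lexicographically smallest element, or the least squares estimator if it is empty. This is a Borel function of the data.

\medskip
{\bf Convention} {\it Positive constants $c$ and $C$, and those implied by $O(\cdot)$ and $\asymp$, depend only on $d$ and $\rho$ and may change from line to line. Statements are made for $n\ge n_0(d,\rho)$.}

\section{Main results}

\begin{Lemma}\label{cover}
If $\|A\|\le\rho$ and $x\in\R^d$, then $\PP_{A,x}(A\mbox{ is accepted})\ge1-Cn^{-2}$.
\end{Lemma}

\pf On the open upper half circle the $e_A(z)$, $z\in\mathbb G$, are independent standard complex normal vectors. On the lower half they are the conjugates of these, and at real points of $\mathbb G$ they are standard real normal. Split each $\cJ$ accordingly. Bernstein's inequality and a union bound over at most $n^2$ sets give (C1) with probability at least $1-n^{-2}$.

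For (C2) write $b=b_0+A^{n-1}\ve_1$, where $b_0$ is independent of $\ve_1$, and condition on $b_0$. The function $f(y)={\cal M}_l(K_A(b_0+A^{n-1}y))$ is a non-negative polynomial of degree at most $2d$. We may assume that its Gaussian $L^2$ norm $\|f\|_2$ is not zero. By Lemma A2, with probability at least $1-Cn^{-2}$ we have $f(\ve_1)\ge n^{-4d}\|f\|_2$ and $|\ve_1|\le n$. By equivalence of norms, $f(y)\le C(1+|y|)^{2d}\|f\|_2$ for all $y$. This gives (C2). \fin

The next two lemmas are deterministic. In them, $A$ and $B$ are any two matrices accepted by the same data. Put
$$
D=A-B,\qquad h(z)=D(z-A)^{-1},\qquad W(z)=\one+h(z)=(z-B)(z-A)^{-1}.
$$
Let $\chi(z)=\det(z-A)$, let $S$ be the union of the spectra of $A$ and $B$, and set
$$
\Delta(z)=\min\{1,\operatorname{dist}(z,S)\},\qquad\theta=\ell^4/n,\qquad\eta=(\theta\log n)^{1/2}.
$$
For $z\in\mathbb G$ we have $\sqrt n\,e_B(z)=(z-B)\sum_{t=0}^{n-1}X_tz^{-t}+zb$, and similarly for $A$. Hence on $\mathbb G\setminus S$
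\begin{equation}\label{link}
e_B=We_A+u,\qquad\mbox{where}\quad u(z)=-n^{-1/2}z\,h(z)b .
\end{equation}

\begin{Lemma}\label{unit}
If $|z_0|=1$ and $\Delta(z_0)\ge\theta$, then
\begin{gather}
\|W(z_0)W(z_0)^*-\one\|+|u(z_0)|\le(\theta/\Delta(z_0))^{1/2},\label{u1}\\
\|W(z)\|+\Delta(z_0)\|W'(z)\|\le C\qquad\mbox{for }|z-z_0|\le\Delta(z_0)/2.\label{u2}
\end{gather}
Moreover,
\begin{equation}\label{u3}
\|D\|\le C\theta^{1/2},\qquad\|DK_A(b)\|\le C\sqrt n .
\end{equation}
\end{Lemma}

\pf Write $\Delta=\Delta(z_0)$. Let $\cJ$ be the part of $\mathbb G$ in the disc $|z-z_0|\le\Delta/2$, and let $\langle\cdot\rangle$ denote the average over $\cJ$. Since $\#\cJ\asymp n\Delta$,
$$
\gamma:=\ell/\sqrt{\#\cJ}\le C\ell^{-1}(\theta/\Delta)^{1/2}\le C/\ell .
$$
Let $|f|_V$ be the maximum modulus plus the total variation of $f$ on the arc of the unit circle in this disc. By (C1) and summation by parts, for scalar $\varphi$ and for $e=e_A$ or $e_B$,
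\begin{equation}\label{abel}
|\langle\varphi e\rangle|+\|\langle\varphi(ee^*-\one)\rangle\|\le C\gamma|\varphi|_V .
\end{equation}
The functions $\chi W$ and $\chi u$ are polynomials of degree at most $d$. On the circle, $z^d|\chi|^2(WW^*-\one)$ is a polynomial of degree at most $2d$. On the disc, $\chi/\chi(z_0)$ and its reciprocal are bounded and have derivatives $O(1/\Delta)$. So Lemma A1 gives
\begin{equation}\label{bv}
|f|_V\le C\langle|f|^2\rangle^{1/2}\qquad\mbox{for each entry $f$ of $W$, $u$ and $WW^*-\one$.}
\end{equation}

Put $a^2=\langle\|W\|_F^2\rangle$ and $\beta^2=\langle|u|^2\rangle$. By \eqref{link}, \eqref{abel} and \eqref{bv},
$$
\beta^2=\langle u^*e_B\rangle-\langle u^*We_A\rangle\le C\gamma\beta(1+a),
$$
so $\beta\le C\gamma(1+a)$. Next, on $\cJ$,
$$
WW^*-\one=(e_Be_B^*-\one)-W(e_Ae_A^*-\one)W^*-We_Au^*-ue_A^*W^*-uu^* .
$$
It follows that $\|\langle\varphi(WW^*-\one)\rangle\|\le C\gamma(1+a)^2|\varphi|_V$. Taking $\varphi=1$ and the trace gives $a\le C$, because $\gamma$ is small. Now \eqref{u2} follows from Lemma A1. Taking for $\varphi$ the conjugate of an entry of $WW^*-\one$, and using \eqref{bv}, shows that this entry is $O(\gamma)$ on the arc. The same bound holds for $u$, which proves \eqref{u1}.

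There is an arc of length $c$ on which $\Delta(z)\ge c$. On it,
$$
B^TB-A^TA+\bar zD+zD^T=(z-A)^*(W^*W-\one)(z-A)=O(\theta^{1/2}),
$$
and the polynomial $\chi hb$ is $O(\sqrt n)$. By Lemma A1 the coefficients obey the same bounds. Thus $\|D\|\le C\theta^{1/2}$, and $h(z)b=\sum_{l\ge0}DA^lb\,z^{-l-1}$ is $O(\sqrt n)$ on $|z|=2\rho$. Cauchy's inequalities complete the proof of \eqref{u3}. \fin

From \eqref{u3} alone one gets $\|h\|\le C\eta\Delta^{-d}$. The central step is to replace $d$ by $j$.

\begin{Lemma}\label{key}
If $|z|=1$ and $\Delta(z)\ge\theta$, then $\|h(z)\|\le C\eta\,\Delta(z)^{-j}$.
\end{Lemma}

\pf See Appendix B.

\begin{thm}\label{upper}
For all $\|A\|\le\rho$ and $x\in\R^d$, with $\PP_{A,x}$-probability at least $1-Cn^{-2}$,
$$
\|(\hat A_n-A)I_n^\delta\|\le Ca_n(\delta)\log^4n\qquad\mbox{for all }\delta\in[0,1/2].
$$
\end{thm}

\pf By Lemma \ref{cover} we may suppose that $A$ is accepted. Then so is $B=\hat A_n$. Parseval's identity gives
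$$
\|DI_n^{1/2}\|_F^2=\sum_{z\in\mathbb G}|e_B(z)-e_A(z)|^2 .
$$
By (C1) for single points, $|e_A|^2$ and $|e_B|^2$ are at most $1+\ell$. At most $Cn\eta^{1/j}$ points of $\mathbb G$ have $\Delta\le\eta^{1/j}$. At the others, by \eqref{link}, \eqref{u1} and Lemma \ref{key},
$$
|e_B-e_A|^2=|he_A+u|^2\le C\ell\eta^2\Delta^{-2j}.
$$
Summing, we get $\|DI_n^{1/2}\|_F^2\le C\ell n\eta^{1/j}\le Cn^{1-1/q}\log^7n$. Jensen's inequality in an eigenbasis of $I_n$ gives $\|DI_n^\delta\|\le\|D\|^{1-2\delta}\|DI_n^{1/2}\|^{2\delta}$. It remains to use \eqref{u3}. \fin

\begin{thm}\label{lower}
For every estimator $\tilde A_n$ and every $\delta\in[0,1/2]$,
$$
\sup_{\|A\|\le\rho,\ x\in\R^d}\PP_{A,x}\big(\|(\tilde A_n-A)I_n^\delta\|\ge c\,a_n(\delta)\big)\ge1/3 .
$$
\end{thm}

\pf We construct one path with two nearly valid explanations.

{\it Step 1. A stationary process with two representations.} On $\R^j$, with standard basis ${\bf e}_1,\dots,{\bf e}_j$, define
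$$
N{\bf e}_1=0,\qquad N{\bf e}_l={\bf e}_{l-1}\ \ (l\ge2),\qquad J{\bf e}_l=(-1)^{l+1}{\bf e}_{j+1-l}.
$$
Since $j$ is odd, $J$ is symmetric and $J^2=\one$. Also $JN+N^TJ=0$. Fix $\kappa>0$ with $e^\kappa<\rho$ and let $U=\exp(\kappa N)$, so that $U^TJU=J$. Let $\nu=c_0n^{-1/2}$, with $c_0$ small, and put
$$
\Sigma_\pm=\exp(\pm\nu J)=\one\cosh\nu\pm J\sinh\nu,\qquad B_\pm=\Sigma_\pm U .
$$
For $|z|=1$ the matrix
\begin{equation}\label{same}
(z-B_\pm)^*\Sigma_\pm^{-1}(z-B_\pm)=(\one+U^TU)\cosh\nu-\bar zU-zU^T
\end{equation}
does not depend on the sign. Since $\adj(\one-U)=\kappa^{j-1}{\bf e}_1{\bf e}_j^T$ and ${\bf e}_j^TJU{\bf e}_1=1$, for bounded $z$ we have
$$
\det(z-B_\pm)=(z-1)^j\mp g^j+O(\nu|z-1|+\nu^2),\qquad g=(\kappa^{j-1}\nu)^{1/j}.
$$
So the eigenvalues of $B_\pm$ are $1+g\zeta+o(g)$, where $\zeta^j=\pm1$. These $2j$ numbers are distinct. As $j$ is odd, no $\zeta$ is purely imaginary, and exactly $j$ of the eigenvalues lie outside the unit circle. Also $(i\omega)^j$ is purely imaginary, and therefore $|\det(e^{i\omega}-B_\pm)|\asymp|\omega|^j+\nu$ for $|\omega|\le\pi$. Since $\adj(z-U)$ never vanishes,
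\begin{equation}\label{res}
\|(e^{i\omega}-B_\pm)^{-1}\|\asymp(|\omega|^j+\nu)^{-1}.
\end{equation}
Let $(Y_t)_{t\in\mathbb Z}$ be the real centred stationary Gaussian process whose spectral density, relative to $d\omega/2\pi$, is the inverse of \eqref{same}. For each sign, the vectors $e_t^\pm=Y_t-B_\pm Y_{t-1}$ are independent ${\cal N}(0,\Sigma_\pm)$.

{\it Step 2. The path.} Let $F$ be a real normal $j\times j$ matrix whose eigenvalues are the $j$ explosive eigenvalues of $B_+$ and $B_-$. It has a cyclic vector $u_*$. Define
$$
u_0=Ru_*,\qquad u_t=Fu_{t-1}+\xi_t,\qquad X_t=\begin{pmatrix}u_t\\Y_t+Lu_t\end{pmatrix}.
$$
Here the $\xi_t$ are independent standard normal, $L$ is uniform on the $j\times j$ matrices of norm at most $\sigma$, and $\xi,L,Y$ are independent. For each sign,
$$
X_t=A_\pm X_{t-1}+\begin{pmatrix}\xi_t\\e_t^\pm+L\xi_t\end{pmatrix},\qquad
A_\pm=\begin{pmatrix}F&0\\LF-B_\pm L&B_\pm\end{pmatrix}.
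$$
For small $\sigma$ we have $\|A_\pm\|\le\rho$. If $d>2j$, append independent white noise coordinates and extend $A_\pm$ by zeros.

We claim that $c_0,\sigma,R$ can be chosen with the following property. For each sign, the law of $(A_\pm,X_0,\dots,X_n)$ is within $1/10$ in total variation of a law obtained by drawing $(A,x)$ from a prior with $\|A\|\le\rho$ and then running \eqref{model}.

Fix the sign and omit it. Let $\Pi$ be the spectral projection of $B$ for its explosive eigenvalues. Then $Y_0=Y^s+Y^u$, where
$$
Y^s=\sum_{t\ge0}B^t(\one-\Pi)e_{-t},\qquad Y^u=-\sum_{t\ge1}B^{-t}\Pi e_t .
$$
The characteristic polynomial of $F$, evaluated at $B$, annihilates $Y^u$. Hence the rule $L'p(F)u_*=p(B)Y^u$, for all real polynomials $p$, defines a matrix $L'$. It is linear in $Y^u$ and satisfies $L'F=BL'$. With $\tilde L=L+L'/R$ we have
$$
LF-BL=\tilde LF-B\tilde L,\qquad Y_0+Lu_0=Y^s+\tilde Lu_0 .
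$$
So $(A,X_0)$ is a function of $(\tilde L,Y^s)$. It suffices to approximate the law of $(\tilde L,Y^s,(\xi_t,e_t+L\xi_t)_{t=1}^n)$ by the product of the law of $(L,Y^s)$ and a standard normal law. We do this in three moves, with $n$ fixed.

Condition on $\xi$ and on the $e_t$ with $t\notin[1,n]$. The vector $(L,e_1,\dots,e_n)$ has a density, and $(\tilde L,(e_t+L\xi_t))$ is its image under an affine map. As $R\to\infty$ this map tends to the invertible map with value $(L,(e_t+L\xi_t))$. So replacing $\tilde L$ by $L$ has a cost in total variation that tends to zero. Next, given $(L,Y^s,\xi)$, removing the shifts $L\xi_t$ has a cost that tends to zero with $\sigma$. Finally, replacing $\Sigma$ by $\one$ costs at most $Cc_0$, by Lemma A3. Choosing $c_0$, then $\sigma$, then $R$ proves the claim.

{\it Step 3. Separation.} Let ${\bf X}$ and ${\bf Y}$ be the matrices with columns $X_t$ and $Y_t$, $0\le t<n$. Let $P$ be the orthogonal projection of $\R^n$ whose kernel is spanned by the coordinate sequences of $u$ and the appended coordinates. It is independent of $Y$ and has corank at most $d$. Then $I_n\ge{\bf X}P{\bf X}^T$, and the only non-zero block of the latter matrix is $G={\bf Y}P{\bf Y}^T$.

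By \eqref{res}, the covariance matrix of the entries of ${\bf Y}$ has norm $O(\nu^{-2})$ and trace of order $n\nu^{1/j-2}\asymp n^{2-1/q}$. Their ratio tends to zero. By Lemma A3, $\|G\|\ge cn^{2-1/q}$ with probability tending to one. The singular values of $B_+-B_-=2JU\sinh\nu$ are at least $c\nu$. Since $y\mapsto y^{2\delta}$ is operator monotone,
$$
\|(A_+-A_-)I_n^\delta\|\ge\|(B_+-B_-)G^\delta\|\ge c\nu\|G\|^\delta\ge c\,a_n(\delta).
$$
Hence, for one of the signs, $\|(\tilde A_n-A_\pm)I_n^\delta\|\ge c\,a_n(\delta)/2$ with probability at least $1/2-o(1)$. The claim of Step 2 finishes the proof. \fin

\begin{cor}\label{main}
For $d\ge2$ and $\rho>1$,
$$
c\,n^{-1/q}\le\inf\ \sup_{\|A\|\le\rho,\ x\in\R^d}\EE_{A,x}\cL_n\le Cn^{-1/q}\log^7n,
$$
where the infimum is over all estimators. For $\delta\in[0,1/2]$, an estimator satisfying \eqref{goal} exists if and only if $\delta<q/(4q-2)$. For all such $\delta$ the estimator $\hat A_n$ satisfies \eqref{goal}, and the convergence is also almost sure for each $(A,x)$.
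\end{cor}

\pf We have $a_n(\delta)\to0$ polynomially if $\delta<q/(4q-2)$, and $a_n(\delta)\ge1$ otherwise. The statements about $\delta$ follow from the two theorems and the Borel--Cantelli lemma. The lower bound on the risk is Theorem \ref{lower} with $\delta=1/2$.

When $A$ is accepted, $\cL_n$ was bounded in the proof of Theorem \ref{upper}. In all cases the residual sum of squares of $\hat A_n$ is at most $Cn+\sum|\ve_t|^2$, by (C1) or by the definition of least squares. So $\cL_n\le C(1+n^{-1}\sum|\ve_t|^2)$. By the Cauchy--Schwarz inequality, the event that $A$ is not accepted contributes $O(1/n)$ to the risk. \fin

\begin{rem}{\rm
The lower bound for $\cL_n$ applies to any estimate of the sequence $(AX_{t-1})$, or of $(\ve_t)$, since the proof uses only the triangle inequality. It also shows that a Wald ellipsoid $\{A:\tr(\tilde A_n-A)I_n(\tilde A_n-A)^T\le k_n\}$ with uniform coverage above $2/3$ needs $k_n\ge cn^{1-1/q}$, whatever its centre.}
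\end{rem}

\begin{rem}{\rm
Theorem \ref{lower} covers all recursive procedures. The estimator $\hat A_n$ shows that the bound is sharp, but it is not recursive, and we make no claim about the cost of computing it.}
\end{rem}

\section{Special models and examples}

\noindent{\bf 1. The scalar model.} Let $d=1$ and $|A|\le\rho$. The error of least squares is $S_n/I_n$, where $S_n=\sum X_{t-1}\ve_t$. With probability $1-O(1/n)$,
$$
c(n+x^2)\le I_n\le n^4\rho^{2n}(1+x^2).
$$
The lower bound follows from $\ve_t^2\le2X_t^2+2\rho^2X_{t-1}^2$, and the upper bound from Markov's inequality. This range is covered by $O(n)$ dyadic intervals. Applying the martingale inequality $\PP(|S_n|\ge y,\ I_n\le v)\le2e^{-y^2/2v}$ on each gives $S_n^2\le CI_n\log n$ with probability $1-O(1/n)$. Thus recursive least squares satisfies \eqref{goal} for every $\delta<1/2$, and $\cL_n=O(n^{-1}\log n)$ in probability. The slow rates require $d\ge2$.

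\medskip
\noindent{\bf 2. Zero initial value.} The proof of Theorem \ref{lower} uses a large initial value. The following result shows that the curse of dimensionality is present without it.

\begin{prop}\label{zero}
Let $q_0=\max\{2,\lfloor d/27\rfloor\}$. Every estimator satisfies
$$
\sup_{\|A\|\le\rho}\PP_{A,0}\big(\cL_n\ge cn^{-1/q_0}\big)\ge c .
$$
\end{prop}

Together with Corollary \ref{main}, this gives the exact exponent $1/2$ for $2\le d\le5$, and an exponent of order $1/d$ in general. We do not determine its exact value for $x=0$ and $d\ge6$.

\medskip
\pf We work in $\R^\tau\otimes\R^k$ with $k\tau\le d$, and append white noise coordinates as before. Let $g\to0$ with $ng\to\infty$, and fix $\kappa\in(0,1/2)$ with $1+2\kappa<\rho$. For $l=1,\dots,\tau$ put
$$
w_l=(1,gl,\dots,(gl)^{\tau-1})^T,\qquad\mu_l=1-\kappa gl .
$$
Define $A_0$ by $A_0^T(w_l\otimes a)=\mu_lw_l\otimes a$, $a\in\R^k$. The $w_l$ are the eigenvectors of a companion matrix, so $A_0^T=(\one-\kappa N)\otimes\one+O(g)$, where $N$ is the upper shift on $\R^\tau$. Let $X^0$ follow \eqref{model} with matrix $A_0$ and $x=0$. Let $\Gamma_t$ be the covariance of $X^0_t$ and $\Gamma=\lim\Gamma_t$.

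{\it Step 1. A family of models.} Let $E=(E_1,\dots,E_\tau)$ be subspaces of $\R^k$. Let $V$ have columns $w_l\otimes a$, with $a$ running through an orthonormal basis of $E_l$. Then $A_0^TV=V\Lambda$ with $\Lambda$ diagonal, and $G=V^T\Gamma V$ satisfies $G-\Lambda G\Lambda=V^TV$. The entries of $gG$ are $a^Ta'/(\kappa(l+l'))+O(g)$. The Cauchy matrix $(1/(l+l'))$ is positive definite, so $c\one\le gG\le C\one$ for every $E$. Put
$$
\Omega_E=VG^{-1}V^T,\qquad\Sigma_E=(\one-\Omega_E)^{-1},\qquad A_E=\Sigma_EA_0 .
$$
The $k\times k$ block of $\Omega_E$ with indices $s,t\in\{0,\dots,\tau-1\}$ is $O(g^{1+s+t})$. Woodbury's formula gives $\Sigma_E-\one=V(\Lambda G\Lambda)^{-1}V^T$, whence
\begin{equation}\label{ric}
A_0^T(\Sigma_E-\one)A_0=\Omega_E .
\end{equation}
Consider the autoregression from zero with matrix $A_E$ and noise covariance $\Sigma_E$. By \eqref{ric} and telescoping, its path density is that of $X^0$ multiplied by a constant times $\exp(X_n^T\Omega_EX_n/2)$. (So these models belong to one reciprocal class in the sense of Jamison (1974).) The last factor is proportional to $\int\exp(y^TV^TX_n-y^TGy/2)\,dy$, and $G-V^T\Gamma_nV=\Lambda^nG\Lambda^n$. Therefore the path can be realized as
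\begin{equation}\label{rep}
X_t=X_t^0+\Gamma_t(A_0^T)^{-t}\sqrt g\sum_lw_l\otimes z_l .
\end{equation}
Here $z=(z_l)$ is independent of $X^0$ and is centred normal on $\prod E_l$, with covariance $(gG)^{-1}$ in the chosen bases.

{\it Step 2. Separation.} The coordinates of the last term of \eqref{rep} are combinations of the sequences $\mu_l^{\pm t}$. Project out these $2\tau$ sequences, and let ${\cal W}=[w_1,\dots,w_\tau]\otimes\one$. The coordinates of $\sqrt g\,{\cal W}^TX^0_t$ are scalar autoregressions with coefficients $\mu_l$. Their stationary covariance lies between $c\one$ and $C\one$, and the covariance of their whole path has norm $O(1/g)=o(n)$. By Lemma A3,
$$
I_n\ge(cn/g)({\cal W}{\cal W}^T)^{-1}
$$
on an event that depends only on $X^0$ and has probability tending to one.

Let $(w_l^\circ)$ be the basis dual to $(w_l)$. Take another family $E'$ and a unit vector $a\perp E'_l$. Then $\Omega_{E'}(w_l^\circ\otimes a)=0$. The vector $y=V^T(w_l^\circ\otimes a)$ is supported on block $l$, and $|y|$ is the length of the projection of $a$ on $E_l$. From $V^TV=G-\Lambda G\Lambda$ we get
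$$
|\Omega_E(w_l^\circ\otimes a)|^2=2\kappa gl\,y^TG^{-1}y+O(g^3|y|^2)\ge cg^2|y|^2 .
$$
By \eqref{ric}, $A_0^T(A_E-A_{E'})=\Omega_E-\Omega_{E'}$. So on the event above, for all $E,E',l,a$,
\begin{equation}\label{sep}
n^{-1}\|(A_E-A_{E'})I_n^{1/2}\|_F^2\ge cg|y|^2 .
\end{equation}

{\it Step 3. The exponent $1/2$.} Take $k=2$, $\tau=1$ and $g=c_0n^{-1/2}$. Let $E_1=\R^2$ and let $E_1'$ be a uniformly distributed line. The two laws of $z$ have positive densities off the origin, and their overlap is an absolute constant. Couple them, with the same $X^0$. With probability at least $c$ the two paths coincide and \eqref{sep} holds with $|y|=1$. Replacing the noise covariances by $\one$ costs at most $Cc_0$ in total variation. A small $c_0$ gives the bound $cn^{-1/2}$.

{\it Step 4. Large $d$.} Let $p=\lfloor d/27\rfloor\ge2$, $k=3$, $\tau=9p$ and $g=n^{-1/p}$. Let the $E_l$ be independent uniformly distributed planes. Let $f(E)$ list the blocks of $\Omega_E$ with indices $(0,t)$, $t\le p-2$. It consists of fewer than $\tau$ real numbers.

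Suppose that $f(E)=f(E')$ and put $\Xi=\Omega_E-\Omega_{E'}$. Subtracting the two equations \eqref{ric} gives
$$
\Xi_{s+1,t}=-\Xi_{s,t+1}+\kappa\,\Xi_{s+1,t+1}+O(g\|\Xi\|),\qquad s,t\le\tau-2 .
$$
The blocks with $s+t\ge p-1$ are $O(g^p)$, and $\Xi_{0,t}=0$ for $t\le p-2$. Descending through the antidiagonals yields $\|\Xi\|\le Cg^p+Cg\|\Xi\|$, so $\|\Xi\|\le C/n$. Choose, in a Borel way, one value $\bar\Sigma=\bar\Sigma(f)$ of $\Sigma_E$ on each compact level set of $f$. By Lemma A3, the law of $\bar\Sigma^{-1/2}X$ given $E$ is within $O(n^{-1/2})$ of $\PP_{A,0}$, where $A=\bar\Sigma^{-1/2}A_E\bar\Sigma^{1/2}$. Since $\bar\Sigma=\one+O(g)$, we have $\|A\|\le\rho$, and the change of coordinates alters the loss by a bounded factor. By \eqref{rep}, it remains to bound the loss of an estimate of $A_E$ that is a function of $(z,f(E),X^0)$.

Restrict to $|z_l-{\bf e}_1|\le1/2$ and $E_l=\operatorname{span}(z_l,{\bf e}_2+\varphi_l{\bf e}_3)$, with $\varphi\in[0,1]^\tau$. On this fixed chart the joint density of $(z,\varphi)$ is at least $c$. Fix $z$, and compute $\Omega_E$ from the displayed spanning vectors. The components of $f$ are then polynomials in $\varphi$ of bounded degree, divided by $Q=\det(gG)$. The polynomial $Q$ has bounded coefficients and is at least $c$ on the cube.

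Take a maximal set of components of $f$ with generically independent gradients, and complete it by coordinate functions to $\tau-1$ such functions. Let $v$ be the cross product of their gradients. It is not identically zero, $\operatorname{div}v=0$, and $f$ is constant along its flow. Also $Q^{2\tau}v$ is a polynomial of bounded degree. Rescale $v$ so that its maximum length on $[1/3,2/3]^\tau$ is one. By equivalence of norms, its $C^1$ norm on the whole cube is at most $C$.

Hence, in a fixed short time, the flow moves every point of some ball of radius $c$ by at least $c$, within the cube. It preserves volume and $f$, and so it preserves the estimate. For a point and its image, \eqref{sep} holds with $|y|\ge c$ for some $l$ and $a$. The loss is therefore at least $cg$ at one of the two points. So it is at least $cg$ on a set of $\varphi$ of volume at least $c$. Integrating over $z$ and $X^0$ completes the proof. \fin

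\begin{center}{\large\bf APPENDIX A}\end{center}

\noindent{\bf Lemma A1} {\it Let $p$ be a polynomial of degree at most $k\le2d$. Let $z_0,\dots,z_k$ lie in a disc of radius $R$, at mutual distances at least $c_1R$. On the concentric disc of radius $C_1R$,
$$
|p|+R|p'|\le C(d,c_1,C_1)\max_l|p(z_l)| .
$$
The maximum may be replaced by the root mean square of $p$ over equally spaced points filling an arc of the unit circle of length $\asymp R\le1$ in the disc, provided their number exceeds a constant.}

\medskip
\pf The first statement follows from Lagrange's formula. For the second, at least half of the points have $|p|^2$ at most twice its mean, and $k+1$ well separated points can be chosen among these. \fin

\noindent{\bf Lemma A2} (Carbery and Wright (2001)) {\it If $f$ is a non-zero real polynomial of degree at most $k$ and $\ve$ is a standard normal vector, then for $y>0$
$$
\PP\big(|f(\ve)|\le y\,(\EE f(\ve)^2)^{1/2}\big)\le C_k\,y^{1/k}.
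$$}

\noindent{\bf Lemma A3} {\it Let $Y$ be centred normal with covariance $\Gamma$. For symmetric $Q$,
$$
\operatorname{Var}(Y^TQY)\le2\|Q\|^2\|\Gamma\|\tr\Gamma .
$$
The projection of $Y$ on a fixed $k$-dimensional subspace has mean square at most $k\|\Gamma\|$. If $\Sigma$ is a covariance matrix of size at most $d$ and $\|\Sigma-\one\|\le1/2$, the total variation distance between ${\cal N}(0,\Sigma)^{\otimes n}$ and ${\cal N}(0,\one)^{\otimes n}$ is at most $C\sqrt n\|\Sigma-\one\|$.}

\medskip
\pf The variance equals $2\tr(Q\Gamma)^2$, and the second statement is immediate. The third follows from Pinsker's inequality and the formula for the Kullback--Leibler divergence of normal laws. \fin

\begin{center}{\large\bf APPENDIX B}\end{center}
\renewcommand{\theequation}{B.\arabic{equation}}
\setcounter{equation}{0}

\noindent{\bf Proof of Lemma \ref{key}.} We rescale $h$ at a place where the bound fails, in the manner of Zalcman (1975). The limit is a rational function that vanishes at infinity to an order $p>j$. We show that this needs $p$ dimensions in which the path explodes and $p$ further dimensions, and that for even $p$ it needs more.

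For $|z_0|=1$ and $\theta\le R\le1$ let $\cD$ be the disc $|z-z_0|\le R$, and put
$$
M(z_0,R)=\max_\cD\|\chi h\|\Big/\max_\cD|\chi| .
$$
By Lemma A1, $M$ changes by a bounded factor if $z_0$ is moved by $O(R)$ or $R$ is changed by a bounded factor. Comparing the linear factors of $\chi$ shows that
\begin{equation}\label{M1}
\|h(z)\|\le CM(z_0,R)\quad\mbox{if $z\in\cD$ is at distance at least $cR$ from the spectrum of $A$.}
\end{equation}
Also
\begin{equation}\label{M2}
M(z_0,R)\le C\min\{1,\|D\|R^{-d}\}.
\end{equation}
For the first bound we may assume that $R/\theta$ exceeds a large constant. Then $\cD$ contains $d+1$ well separated points of the unit circle with $\Delta\ge\theta$, and we use \eqref{u1} and Lemma A1. The second holds because $\chi h=D\adj(z-A)$ and $\max_\cD|\chi|\ge R^d$.

By \eqref{M1} with $z=z_0$ and $R=\Delta(z_0)$, it suffices to prove that
$$
\Phi:=\sup_{z_0,R}M(z_0,R)R^j\le C\eta .
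$$
If this fails, there is a sequence of data sets and accepted pairs $(A,B)$ with $n\to\infty$ and $\Phi/\eta\to\infty$. Take all limits along a fixed free ultrafilter, so that every bounded sequence converges. From now on constants may depend on the sequences chosen. A sequence is {\it moderate} if it is $O(n^a)$ for some $a$, and {\it negligible} if it is $O(n^{-a})$ for every $a$. The reciprocal of a positive sequence that is not moderate is negligible.

\medskip
{\it Step 1. Splitting the dimension.} Let $K=K_A(b)$ have singular values $\sigma_1\ge\dots\ge\sigma_d$. Let $\tau$ be the number of those that are not moderate, and put $k=d-\tau$. Let the columns of $P$ be the last $k$ left singular vectors.

By \eqref{u3}, $DK$ is moderate. Also $AK=KC_A$, where the companion matrix $C_A$ of $\chi$ is bounded, so $P^TAK$ is moderate. Applying these two matrices to the first $\tau$ right singular vectors shows that
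\begin{equation}\label{inv}
D(\one-PP^T)\quad\mbox{and}\quad P^TA(\one-PP^T)\quad\mbox{are negligible.}
\end{equation}
If $k=0$, then $D$ is negligible, and so is $\Phi$ by \eqref{M2}. Thus $k\ge1$. The span of the last $k$ right singular vectors contains a real polynomial $m$ of unit norm with
$$
\deg m\le\tau .
$$

Choose $r\in[1+\theta,1+C\theta]$ such that the circle $|z|=r$ is at distance at least $\theta$ from $S$. Let $\Pi_A$ and $\Pi_B$ be the spectral projections of $A$ and $B$ for the eigenvalues outside this circle. They are real. They are moderate, since the resolvents are $O(\theta^{-d})$ at distance $\theta$ or more from $S$. We claim that
\begin{equation}\label{kill}
Dm(A)\Pi_A\quad\mbox{and}\quad Dm(B)\Pi_B\quad\mbox{are negligible.}
\end{equation}
The argument is a quantitative form of the one used by Flanders (1962) for spaces of matrices of bounded rank. The matrix
$$
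A^{1-n}\Pi_A=-\frac1{2\pi i}\oint_{|z|=r}z^{1-n}(z-A)^{-1}dz,
$$
where the inverse is taken on the range of $\Pi_A$, is negligible because $r^{-n}\le e^{-c\ell^4}$. Fix $a>0$, put $t=n^a$, and let $w$ be a real unit vector in the range of $\Pi_A$. Then $tw=A^{n-1}w'$ with $|w'|\le1$, and (C2) gives
$$
{\cal M}_{\tau+1}\big(K+tK_A(w)\big)^{1/2}\le Cn^{4d}\sigma_1\cdots\sigma_{\tau+1}.
$$
Let $v$ be a unit vector in the range of $P$. Compress $K+tK_A(w)$ on the left to the first $\tau$ left singular vectors and $v$, and on the right to the first $\tau$ right singular vectors and $m$. If $\tau\ge1$ then $t^2/\sigma_\tau\to0$. So in all cases Schur's formula shows that the determinant of the compression is
$$
(1+o(1))\,\sigma_1\cdots\sigma_\tau\big(t\,v^Tm(A)w+O(\sigma_{\tau+1})+o(1)\big).
$$
Hence $|v^Tm(A)w|\le Cn^{-a}(1+n^{4d}\sigma_{\tau+1})$, uniformly in $v$ and $w$. Since $a$ is arbitrary and $\sigma_{\tau+1}$ is moderate, $P^Tm(A)\Pi_A$ is negligible. With \eqref{inv}, this proves \eqref{kill} for $A$.

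The identity $A^lb-B^lb=\sum_{l'<l}B^{l-1-l'}DA^{l'}b$ and \eqref{u3} show that $K_B(b)-K$ is moderate. So $K_B(b)$ has the same $\tau$, and both $DK_B(b)$ and $K_B(b)m$ are moderate. Up to negligible errors, the rows of $D$ and the vector $m$ therefore lie in the spans of its last $k$ left and right singular vectors, respectively. The same argument now proves \eqref{kill} for $B$.

\medskip
{\it Step 2. A scalar function.} Put $\tilde h=W^{-1}-\one=-D(z-B)^{-1}$. Since $h+\tilde h+\tilde hh=0$, we can define
$$
\psi=\tr(\tilde hh)=-\tr(h+\tilde h).
$$
In the decomposition
$$
m(z)h(z)=m(z)h(z)(\one-\Pi_A)+D\big(m(z)-m(A)\big)(z-A)^{-1}\Pi_A+Dm(A)\Pi_A(z-A)^{-1}
$$
the first two terms are holomorphic for $|z|\ge r$. There is a similar decomposition of $m\tilde h$. By \eqref{kill},
\begin{equation}\label{hol}
m\psi=(\mbox{holomorphic for }|z|\ge r)+(\mbox{uniformly negligible where }\Delta\ge\theta).
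\end{equation}
On the circle $|z|=r$ we have
\begin{equation}\label{adjoint}
\|\tilde h-h^*\|^2=\|W^{-1}-W^*\|^2\le C\theta/\Delta(z).
\end{equation}
Indeed, if $\Delta(z)/\theta$ exceeds a large constant, this follows from \eqref{u1} and \eqref{u2} at $z/r$. Otherwise $h$ is bounded by \eqref{M1} and \eqref{M2} with $R\asymp\theta$, and so is $\tilde h$, on exchanging $A$ and $B$. Consequently, on this circle,
\begin{equation}\label{pos}
\operatorname{Re}\psi\ge\tfrac12\|h\|_F^2-C\theta/\Delta,\qquad\oint_{|z|=r}\frac\theta\Delta\,|dz|\le C\eta^2 .
\end{equation}

\medskip
{\it Step 3. Choice of scale.} Call a sequence $(z_0,R)$ {\it critical} if $M(z_0,R)R^j/\Phi$ has a positive limit. Such sequences exist. By \eqref{M2} and \eqref{u3}, each of them satisfies
\begin{equation}\label{crit}
R\to0,\qquad R/\eta\to\infty,\qquad M^2R/\eta^2\to\infty,
\end{equation}
where $M=M(z_0,R)$. Call a sequence of points {\it near} if its distance from $z_0$ is $O(R)$. Choose a critical sequence for which the number of near eigenvalues of $A$ is as large as possible. If $1$ or $-1$ is near, move $z_0$ there. This preserves both properties.

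Put $H_n(s)=h(z_0(1+Rs))/M$. The polynomials $\chi h$ and $\chi$, divided by their maxima on $\cD$, converge in the variable $s$ to non-zero polynomials. Hence $H_n$ converges to a non-zero rational matrix function $H$, locally uniformly off a finite set. We enlarge this {\it exceptional set} by finitely many points when necessary. In particular, it contains the rescaled limits of the near points of $S$.

Let $2R_1$ be the smaller of $1$ and the distance from $z_0$ to the eigenvalues of $A$ that are not near. Then $R_1/R\to\infty$. The sequence $(z_0,R_1)$ is not critical, because either $R_1=1/2$ or it has more near eigenvalues. By \eqref{M1}, $\|h\|=o(\Phi R_1^{-j})$ on $|z-z_0|=R_1$. In other words,
$$
\|H_n(s)\|=o\big((R/R_1)^j\big)\qquad\mbox{on }|s|=R_1/R .
$$
For a large constant $C_0$, the function $H_n$ is holomorphic on $C_0\le|s|\le R_1/R$. By Cauchy's inequalities, its Laurent coefficient of $s^{-l}$ there tends to zero for every integer $l\le j$. Thus for large $|s|$
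\begin{equation}\label{laurent}
H(s)=\sum_{l\ge p}H^{(l)}s^{-l},\qquad H^{(p)}\ne0,\qquad p\ge j+1 .
\end{equation}

\medskip
{\it Step 4. The polynomial $m$ has at least $p$ near zeros.} In this step use the coordinate $z=rz_0e^{Rs}$. The imaginary axis then corresponds to $|z|=r$, and the right half plane to $|z|>r$. By \eqref{crit}, $(z/z_0-1)/R\to s$ locally uniformly, so $h/M$ still tends to $H$.

Let $\alpha=\lim M$, which is finite by \eqref{M2}. At a non-exceptional point of the imaginary axis we have $\Delta\ge cR$. There \eqref{adjoint} and \eqref{crit} give $\tilde h-h^*=o(M)$. Therefore
\begin{equation}\label{limunit}
H+H^*+\alpha H^*H=0\qquad\mbox{on the imaginary axis.}
\end{equation}
In particular $\one+\alpha H$ is unitary on the axis, and so is invertible off a finite set. Since $\psi=-\tr(h^2W^{-1})$, it follows that $\psi/M^2$ tends to the rational function $\Psi=-\tr(H^2(\one+\alpha H)^{-1})$, locally uniformly off the exceptional set. On the axis $\Psi=\|H\|_F^2$.

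The entire functions $m_n(s)=m(z)/\max_\cD|m|$ converge to a non-zero polynomial $m_\infty$. Its degree $\tau_0$ is the number of near zeros of $m$. Write $f^\sharp(s)=\overline{f(-\bar s)}$. We show that the rational function
$$
Q=m_\infty^\sharp m_\infty\Psi
$$
has no finite poles.

The reciprocals of $M$ and $\max_\cD|m|$ are moderate. By \eqref{hol}, $m_n^\sharp m_n\psi/M^2$ is therefore the sum of a function holomorphic in $\operatorname{Re}s\ge0$ and an error. The error tends to zero uniformly on segments of the axis and on compact sets avoiding the exceptional set. The maximum principle on small circles shows that $Q$ has no pole with $\operatorname{Re}s>0$. Since $Q$ is real on the axis, $Q=Q^\sharp$, and there is no pole with $\operatorname{Re}s<0$.

Take $C_0$ so large that the exceptional set lies in $|s|<C_0$. Cauchy's theorem on the right half of this disc gives
$$
\int_{-C_0}^{C_0}|m_n|^2\,\psi M^{-2}\,dy=O(1),\qquad s=iy .
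$$
By \eqref{pos} and \eqref{crit},
$$
\int_{-C_0}^{C_0}|m_n|^2\,\|h\|_F^2M^{-2}\,dy\le O(1)+\frac{C\eta^2}{M^2R}=O(1).
$$
Passing to the limit on compact sets avoiding the exceptional points shows that $Q\ge0$ is integrable on this segment. So there is no pole on the axis either.

Thus $Q$ is a non-zero polynomial. By \eqref{laurent}, $Q(iy)\asymp|y|^{2\tau_0-2p}$ for large $|y|$, and so
\begin{equation}\label{tau}
\tau_0\ge p .
\end{equation}

\medskip
{\it Step 5. The remaining dimensions.} Return to the coordinate $z=z_0(1+Rs)$. Let $k_0$ be the number of near eigenvalues of the real $k\times k$ matrix $\bar A=P^TAP$, and let $\bar\Pi$ be the corresponding spectral projection. By \eqref{inv}, $h(z)-DP(z-\bar A)^{-1}P^T$ is negligible on $|s|=C_0$ if $C_0$ is large. Integrating over this circle gives, for $l\ge1$,
$$
H^{(l)}=\lim\frac1{z_0RM}\,DP\Big(\frac{\bar A-z_0}{z_0R}\Big)^{l-1}\bar\Pi P^T,
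$$
where $H^{(l)}=0$ for $l<p$. So the block Hankel matrix $(H^{(l+l'-1)})_{l,l'=1}^p$ is a limit of matrices of rank at most $k_0$. It vanishes above its antidiagonal, and each antidiagonal block is $H^{(p)}$. Hence
\begin{equation}\label{k}
k_0\ge p\operatorname{rank}H^{(p)} .
\end{equation}

\medskip
{\it Step 6. Counting.} Recall that $d=k+\tau$, that $\deg m\le\tau$, and that $p\ge j+1$ with $j$ odd. We apply \eqref{tau} and \eqref{k} in three cases.

If neither $1$ nor $-1$ is near, the conjugate of a near point is not near. As $m$ and $\bar A$ are real, $d\ge2k_0+2\tau_0\ge4p\ge4j+4$.

If $z_0=\pm1$ and $p$ is odd, then $p\ge j+2$, and $d\ge2p\ge2j+4$.

If $z_0=\pm1$ and $p$ is even, then $H^{(p)}$ is real, and the leading term of \eqref{limunit} shows that it is skew-symmetric. Its rank is therefore at least two, and $d\ge3p\ge3j+3$.

In each case $d\ge2j+4$, which contradicts \eqref{j}. \fin

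\begin{center}{\Large\bf REFERENCES}\end{center}
\begin{description}
\item Anderson, T.W. (1959). On asymptotic distributions of estimates of parameters of stochastic difference equations. {\it Ann. Math. Statist.} {\bf 30}, 676--687.
\item Andrews, D.W.K., Li, M. and Zheng, Y. (2026). Initial-condition-robust inference in autoregressive models. arXiv:2602.09382.
\item Bartlett, M.S. (1955). {\it An Introduction to Stochastic Processes.} Cambridge University Press.
\item Carbery, A. and Wright, J. (2001). Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\R^n$. {\it Math. Res. Lett.} {\bf 8}, 233--248.
\item Duflo, M., Senoussi, R. and Touati, A. (1991). Propri\'et\'es asymptotiques presque s\^ures de l'estimateur des moindres carr\'es d'un mod\`ele autor\'egressif vectoriel. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf 27}, 1--25.
\item Faradonbeh, M.K.S., Tewari, A. and Michailidis, G. (2018). Finite time identification in unstable linear systems. {\it Automatica} {\bf 96}, 342--353.
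\item Flanders, H. (1962). On spaces of linear transformations with bounded rank. {\it J. London Math. Soc.} {\bf 37}, 10--16.
\item Hannan, E.J. (1970). {\it Multiple Time Series.} Wiley, New York.
\item Jamison, B. (1974). Reciprocal processes. {\it Z. Wahrsch. Verw. Gebiete} {\bf 30}, 65--86.
\item Lai, T.L. and Wei, C.Z. (1983). Asymptotic properties of general autoregressive models and strong consistency of least-squares estimates of their parameters. {\it J. Multivariate Anal.} {\bf 13}, 1--23.
\item Nielsen, B. (2008). Singular vector autoregressions with deterministic terms: strong consistency and lag order determination. Working paper, Nuffield College, Oxford.
\item Phillips, P.C.B. and Magdalinos, T. (2013). Inconsistent VAR regression with common explosive roots. {\it Econometric Theory} {\bf 29}, 808--837.
\item Sarkar, T. and Rakhlin, A. (2019). Near optimal finite time identification of arbitrary linear dynamical systems. {\it Proc. ICML}; arXiv:1812.01251.
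\item Sharia, T. (2007). Rate of convergence in recursive parameter estimation procedures. arXiv preprint, May 2007.
\item Simchowitz, M., Mania, H., Tu, S., Jordan, M.I. and Recht, B. (2018). Learning without mixing: towards a sharp analysis of linear system identification. {\it Proc. COLT}; arXiv:1802.08334.
\item White, J.S. (1958). The limiting distribution of the serial correlation coefficient in the explosive case. {\it Ann. Math. Statist.} {\bf 29}, 1188--1197.
\item Zalcman, L. (1975). A heuristic principle in complex function theory. {\it Amer. Math. Monthly} {\bf 82}, 813--817.
\item Zhou, Y. and Tu, S. (2026). CLT-optimal parameter error bounds for linear system identification. arXiv:2604.21270.
\end{description}

\end{document}
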